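# Prime Processes: Unique Factorisation for Nonlinear Independent Subspace Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A disentangled representation divides a data stream into independent parts, and those parts describe the data only if the division is unique. For linear mixtures, irreducible independent subspaces are known to be unique up to a Gaussian part. For nonlinear mixtures, the available theorems require differentiable mixing, smooth densities and conditions on their derivatives, and most treat only scalar sources.

We prove the nonlinear uniqueness theorem for arbitrary injective measurable mixing and arbitrary standard Borel state spaces, with the number and size of the components unknown. We assume only that each state is determined by what it predicts about other observations, through dependence that is not too close to deterministic. Then *a factorisation into irreducible independent processes is unique if and only if no two of them are isomorphic Gaussian processes*. When the dependence is described by densities, such a factorisation always exists.

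The proof extracts from the spectral subspaces of the Koopman operator a canonical lift in which every nonlinear factorisation is linear. The theorem covers discrete latent factors, factorial hidden Markov models and sources on spheres. An ergodic Markov chain with two non-isomorphic factorisations into non-Gaussian primes shows that the hypothesis cannot be weakened to ergodicity.

## 1 Introduction

Independent component analysis (ICA) explains observations as a mixture of independent scalar sources [4]. Many latent factors are not scalars: the orientation of an object lies on a manifold, a switch is discrete, and a physical subsystem has several coupled coordinates. Independent subspace analysis (ISA) therefore seeks independent *groups* that cannot be divided further [3]. Under linear mixing, Theis [28] and Gutch and Theis [11] showed that these groups are unique apart from a Gaussian subspace.

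This paper concerns the nonlinear version: *if any invertible encoder is allowed, does a process determine its irreducible independent parts?*

For independent samples it does not [17]. Temporal dependence restores identifiability for scalar sources under sufficient conditions [13, 16, 24]. Those proofs differentiate a change-of-variables formula and force a Jacobian to be a scaled permutation. They do not apply to discrete states, transitions without densities, or discontinuous encoders. They also presuppose that the process has a scalar decomposition, which a general process does not.

We work with functions of the state. The Koopman operator of a product of independent processes is a tensor product, so its singular functions are functions of one component or products of such functions. A product is less predictable than either of its terms. Moving down the spectrum and discarding whatever is a function of earlier observables therefore removes all products. What remains is additive with respect to every possible factorisation, and it is constructed without knowing any of them.

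**Contributions.**

- We construct a lift, determined by the law of the observations, in which every splitting into independent processes is linear (Theorem 5.1).
- We show that any two splittings have a common refinement after one Gaussian factor is removed (Theorem 6.1). No moments are assumed.
- Our main result gives a necessary and sufficient condition for uniqueness of the prime factorisation, describes the remaining ambiguity, and proves existence when densities are available (Theorem 7.1).
- We show that ergodicity alone does not give uniqueness, even up to isomorphism (Proposition 8.1).
- We derive identifiability for discrete factors, factorial hidden Markov models, sources on spheres and lossy encoders (Section 9).

Section 2 reviews earlier work. Sections 3 and 4 state the problem and the assumption. Sections 5–7 prove the theorems, Section 8 gives the counterexample, and Sections 9 and 10 discuss consequences and limits.

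## 2 Background and Related Work

Linear identifiability rests on the Darmois–Skitovich theorem and its vector form [4, 10]. The ISA theorems [11, 28] treat finite-dimensional random vectors with finite variance. Differentiating the logarithm of a characteristic function, as we do in Section 6, is standard in that literature. We need a version for infinite-dimensional spaces of variables that may have no moments.

The closest nonlinear results are those of Hyvärinen and Morioka [16], Hälvä et al. [13], and Schell and Oberhauser [24]. They recover scalar processes from smooth mixtures under conditions on mixed derivatives of log-densities. Multidimensional components have been identified using auxiliary variables [25] or interventions [20], again in a smooth setting. Our theorem allows any component structure and any injective measurable mixing, and within its hypothesis the condition for uniqueness is exact. To our knowledge, no nonlinear counterpart of the general linear ISA theorem was known.

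Spectral approaches to nonlinear separation go back to Singer and Coifman [26] and to Sprekeler, Zito and Wiskott [27]. They use the product form of eigenfunctions for scalar diffusive sources, and the argument of [27] needs sources with different statistics. Zhang, Moscovich and Singer [31] factor manifolds by detecting products of eigenfunctions. Klindt, LeCun and Balestriero [18] use the transition spectrum to study linear recovery of Gaussian latents. Kronecker factorisations of transition operators are also used to model molecules [15]. The tensor-product observation is thus well established. What we add is a lift that works for every splitting at once, with arbitrary multiplicities and with continuous spectrum.

Unique factorisation theorems are known for Riemannian manifolds and metric spaces, where the exceptional factor is Euclidean [5, 7], for lattices [19], and for relational structures [21]. Our induction down the spectrum is analogous to Kneser's use of indecomposable lattice vectors [19] and to the selection of principal Koopman eigenfunctions [22]. Our additive spaces resemble the first chaos of a noise [29], although there the splittings are assumed to commute. Section 6 also uses Harrison's commutation argument for cubic forms [14], and its conclusion has the shape of Halmos's decomposition for two subspaces [12].

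## 3 Problem Formulation

### 3.1 The separation objective

Let $X=(X_t)_{t\in\mathbb T}$ be a countable family of random variables in standard Borel spaces, and put $\mathcal F_t=\sigma(X_t)$. All $\sigma$-fields are taken modulo null sets. We write $L^0(\mathcal A)$ for the real $\mathcal A$-measurable variables, and $L^2_0$ for centred square-integrable variables.

An encoder output $g_t(X_t)$ matters only up to invertible recoding, so we represent it by its $\sigma$-field.

**Definition 3.1 (Factorisation).** A *subprocess* is a family $\mathcal A=(\mathcal A_t)$ with $\mathcal A_t\subseteq\mathcal F_t$. Inclusions, intersections and joins are taken separately at each $t$. Independence and conditioning refer to the whole path, that is, to $\bigvee_t\mathcal A_t$.

We write $\mathcal A=\bigotimes_i\mathcal S^i$, for finitely or countably many subprocesses, if the $\mathcal S^i$ are independent and $\mathcal A_t=\bigvee_i\mathcal S^i_t$ for every $t$. The terms are *factors*, and a factorisation with two terms is a *splitting*. A non-trivial subprocess is *prime* if each of its splittings has a trivial term.

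We treat two settings together.

- In the *general setting*, all subprocesses are allowed. This covers non-stationary data and multiple views with different mixing functions.
- In the *stationary setting*, $\mathbb T=\mathbb Z$, the process is stationary, and all encoders are required not to depend on $t$.

The theorems hold in either setting, provided all definitions are read in that setting.

### 3.2 What uniqueness should mean

Independent components can always be merged, so uniqueness can be asked only of primes. Suppose

$$X_t=f_t(S^1_t,S^2_t,\dots)=\tilde f_t(Z^1_t,Z^2_t,\dots),$$

where both mixing maps are injective and measurable, and both families consist of independent prime processes. Uniqueness of the prime factorisation of $\mathcal F$ says that the families have the same size and that, after reordering, $Z^i_t$ is an almost surely invertible function of $S^i_t$. This is identifiability in the usual sense of nonlinear ICA.

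**Definition 3.2 (Gaussian and isomorphic subprocesses).** A subprocess is *Gaussian* if $\mathcal A_t=\sigma(S_t)$ for jointly Gaussian vectors $S_t\in\mathbb R^{\mathbb N}$. Two subprocesses are *isomorphic* if they are generated by processes with the same law.

## 4 Contexts and the Koopman Operator

### 4.1 The operator

A *context* for $t$ is a finite set $J\subseteq\mathbb T\setminus\{t\}$. Define

$$K:L^2(X_J)\to L^2(X_t),\qquad Ku=\mathbb E[u\mid X_t],\qquad T=KK^*.$$

For a Markov chain and $J=\{t+1\}$, the map $K$ is the stochastic Koopman operator. The operator $T$ is a positive contraction. Its norm on $L^2_0$ is $\rho^2$, where $\rho$ is the maximal correlation of $X_t$ and $X_J$ [23].

Let $\mathcal R_{t,J}$ be the $\sigma$-field generated by the range of $K$. Equivalently, it is generated by the conditional law of $X_J$ given $X_t$.

### 4.2 The assumption

**Definition 4.1 (Admissible context).** A context is *admissible* if at least one of the following holds.

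- **(A)** The maximal correlation satisfies $\rho<1$.
- **(B)** The law of $(X_t,X_J)$ has a density with respect to the product of its marginals, and $\sigma(X_t)\cap\sigma(X_J)$ is trivial.

The last clause says that the two variables have no common information in the sense of Gács and Körner [8]. The density in (B) exists whenever their mutual information is finite.

**Assumption 1 (Predictive states).** For every $t$, the fields $\mathcal R_{t,J}$ with $J$ admissible together generate $\mathcal F_t$.

**Remark 4.2 (On Assumption 1).** The assumption concerns only the observed law and is invariant under injective mixing. The single context $\{t+1\}$ verifies it for the following stationary chains:

- $X_{t+1}=F(X_t)+\xi_t$ in $\mathbb R^d$, with $F$ injective and measurable and with i.i.d. noise that has a positive density;
- irreducible countable-state chains with positive holding probabilities and distinct rows;
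- reversible chains with an absolute spectral gap and distinct transition laws, with or without densities.

If finitely many independent sources satisfy the assumption with the same contexts, each context having the same type for all sources, then so does their mixture. This is because $T$ is then a tensor product; for (A) it is Witsenhausen's theorem [30]. Section 9.3 treats states that are not determined by their predictions.

### 4.3 Three facts about independence

We use the following standard facts.

**(I1)** Let $\mathcal A,\mathcal B$ be independent $\sigma$-fields, with $\mathcal C\subseteq\mathcal A$ and $\mathcal D\subseteq\mathcal B$. For $a\in L^2(\mathcal A)$ and $b\in L^2(\mathcal B)$,

$$\mathbb E[ab\mid\mathcal C\vee\mathcal D]=\mathbb E[a\mid\mathcal C]\,\mathbb E[b\mid\mathcal D].$$

In particular, $\mathcal C\vee\mathcal D=\mathcal A\vee\mathcal B$ forces $\mathcal C=\mathcal A$ and $\mathcal D=\mathcal B$.

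**(I2)** For independent $\mathcal S^i$, put $\mathcal S^{-i}=\bigvee_{k\ne i}\mathcal S^k$. A variable measurable with respect to every $\mathcal S^{-i}$ is constant. This follows from (I1) and Kolmogorov's zero–one law.

**(I3)** If $a,b$ are independent and $a+b\in L^2$, then $a,b\in L^2$.

## 5 Every Splitting Is Linear in One Canonical Lift

### 5.1 Statement

Call a vector space $U\subseteq L^0(\mathcal F_t)$ *additive* if, for every splitting $\mathcal F=\mathcal A\otimes\mathcal B$,

$$U=\bigl(U\cap L^0(\mathcal A_t)\bigr)+\bigl(U\cap L^0(\mathcal B_t)\bigr).$$

**Theorem 5.1 (Linearisation).** For each admissible context $J$ of $t$, there are additive spaces $W_1,W_2,\dots$ that together generate $\mathcal R_{t,J}$. They are determined by the law of $(X_t,X_J)$. They can be taken finite-dimensional if (B) holds or if $T$ is compact.

### 5.2 Preparatory lemmas

In this subsection we write $(X,Y)$ for $(X_t,X_J)$. A splitting of the process identifies this pair, up to null sets, with $X=(X^1,X^2)$ and $Y=(Y^1,Y^2)$, where $(X^1,Y^1)$ is independent of $(X^2,Y^2)$.

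Suppose $0<\rho<1$, and put $\theta=\rho^2$. For $k\ge1$, let $E_k$ be the spectral subspace of $T$ for the interval $(\theta^{k+1},\theta^k]$. With $\mathcal E_0$ trivial, set

$$\mathcal E_k=\sigma(E_1,\dots,E_k),\qquad W_k=E_k\ominus\bigl(E_k\cap L^2(\mathcal E_{k-1})\bigr).\tag{1}$$

**Lemma 5.2 (Removing products).** The spaces (1) are additive and generate $\mathcal R_{t,J}$.

*Proof.* Fix a splitting. Let $T^i$ be the operator of $(X^i,Y^i)$. By (I1), $T=T^1\otimes T^2$, so $T$ preserves the three terms of

$$L^2_0(X)=L^2_0(X^1)\oplus L^2_0(X^2)\oplus\bigl(L^2_0(X^1)\otimes L^2_0(X^2)\bigr).$$

In particular, $T^i$ has norm at most $\theta$ on centred functions. Define $E^i_k,\mathcal E^i_k,W^i_k$ from $T^i$, using the same $\theta$. Then

$$E_k=E^1_k\oplus E^2_k\oplus D_k,$$

where $D_k$ lies in the third term.

That term is the orthogonal sum of the invariant spaces $E^1_a\otimes E^2_b$, for $a,b\ge1$, and a space on which $T$ vanishes. On $E^1_a\otimes E^2_b$ the norm of $T$ is at most $\theta^{a+b}$. Only pairs with $a+b\le k$ can therefore contribute to $D_k$. Such pairs have $a,b\le k-1$, so

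$$D_k\subseteq L^2(\mathcal E^1_{k-1}\vee\mathcal E^2_{k-1}).$$

Induction now gives $\mathcal E_k=\mathcal E^1_k\vee\mathcal E^2_k$ for every $k$.

Take $f_1+f_2+d\in E_k$, decomposed as above. By (I1), its conditional expectation given $\mathcal E_{k-1}$ is

$$\mathbb E[f_1\mid\mathcal E^1_{k-1}]+\mathbb E[f_2\mid\mathcal E^2_{k-1}]+d.$$

So the element is $\mathcal E_{k-1}$-measurable exactly when each $f_i$ is $\mathcal E^i_{k-1}$-measurable. Taking orthogonal complements in $E_k$ gives $W_k=W^1_k\oplus W^2_k$, which proves additivity.

Finally, $\mathcal E_k=\mathcal E_{k-1}\vee\sigma(W_k)$. The constants and the $E_k$ together span $(\ker T)^\perp=\overline{\operatorname{ran}K}$. Hence the $W_k$ generate $\mathcal R_{t,J}$. ∎

Under (B) there may be no spectral gap. We create one by applying a Doob transform to the square root of the density.

**Lemma 5.3 (Creating a gap).** Under (B), the law $\mathbb P$ of $(X,Y)$ determines an equivalent law $\tilde{\mathbb P}$ with these properties:

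1. its operator $T$ is compact and its maximal correlation is less than one;
2. every splitting under $\mathbb P$ is a splitting under $\tilde{\mathbb P}$;
3. it has the same field $\mathcal R_{t,J}$.

*Proof.* Let $\mu,\nu$ be the marginals, and let $p$ be the density of $\mathbb P$ with respect to $\mu\otimes\nu$. The operator $L:L^2(\nu)\to L^2(\mu)$ with kernel $\sqrt p$ has Hilbert–Schmidt norm one. Let $s$ be its largest singular value, and let $f,g$ be real unit vectors with $\langle f,Lg\rangle=s$.

The pair $|f|,|g|$ is also a maximiser. Hence $f(X)g(Y)\ge0$ almost surely, and

$$L|g|=s|f|,\qquad L^*|f|=s|g|.$$

These equations show that the events $\{f(X)=0\}$ and $\{g(Y)=0\}$ agree almost surely. Thus $\operatorname{sgn}f(X)=\operatorname{sgn}g(Y)$, and by (B) this sign is constant. Every leading singular function therefore has a strict constant sign. No two such functions are orthogonal, so $s$ is simple.

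Choose $f,g>0$ and define

$$\tilde{\mathbb P}(dx,dy)=s^{-1}f(x)\sqrt{p(x,y)}\,g(y)\,\mu(dx)\,\nu(dy).$$

This is a probability law equivalent to $\mathbb P$, with marginals $f^2\mu$ and $g^2\nu$. Its conditional expectation operator is $u\mapsto L(gu)/(sf)$, which is unitarily equivalent to $L/s$. This proves (1).

For a splitting, $p=p_1\otimes p_2$ and $L=L_1\otimes L_2$. Simplicity of $s$ gives $f=f_1\otimes f_2$ and $g=g_1\otimes g_2$. Thus $\tilde{\mathbb P}$ is a product, which proves (2).

The conditional densities of $Y$ given $X=x$, relative to $\nu$, satisfy $\tilde q_x\propto g\sqrt{q_x}$ and $q_x\propto(\tilde q_x/g)^2$. Each is a measurable function of the other, which proves (3). ∎

### 5.3 Proof of Theorem 5.1

If $\rho=0$, then $\mathcal R_{t,J}$ is trivial and we take $W_k=0$. Otherwise, under (B), apply Lemma 5.2 to $\tilde{\mathbb P}$. Additivity and generation transfer to $\mathbb P$ by Lemma 5.3, because the two laws have the same null sets. If only (A) holds, apply Lemma 5.2 to $\mathbb P$. When the operator used is compact, each $E_k$ is finite-dimensional. ∎

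**Remark 5.4 (An example).** For a scalar Gaussian autoregression, $E_k$ is spanned by the $k$th Hermite polynomial of the latent state. The space $W_1$ is spanned by the state itself, and all later $W_k$ vanish. The lift recovers the linear coordinate whatever the observation map.

## 6 Two Splittings Conflict Only on a Gaussian Factor

### 6.1 Statement

**Theorem 6.1 (Common refinement).** Suppose Assumption 1 holds and

$$\mathcal F=\mathcal A^1\otimes\mathcal A^2=\mathcal B^1\otimes\mathcal B^2.$$

Put $\mathcal C^{ij}=\mathcal A^i\cap\mathcal B^j$. There are closed, jointly Gaussian spaces $G_t\subseteq L^2_0(\mathcal F_t)$ such that, with $\mathcal G_t=\sigma(G_t)$,

$$\mathcal F=\mathcal C^{11}\otimes\mathcal C^{12}\otimes\mathcal C^{21}\otimes\mathcal C^{22}\otimes\mathcal G.\tag{2}$$

The maps $P_i=\mathbb E[\,\cdot\mid\mathcal A^i]$ restrict to complementary orthogonal projections on each $G_t$, and

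$$\mathcal A^i=\mathcal C^{i1}\otimes\mathcal C^{i2}\otimes\bigl(\sigma(P_iG_t)\bigr)_t.\tag{3}$$

The corresponding statements hold for $\mathcal B^j$ and $Q_j=\mathbb E[\,\cdot\mid\mathcal B^j]$.

### 6.2 Proof strategy

Sums of additive spaces are additive, so there is a largest additive space $\hat V_t\subseteq L^0(\mathcal F_t)$. It contains the constants. By Theorem 5.1 and Assumption 1, it generates $\mathcal F_t$.

Its elements need not be integrable. To fix additive constants, choose a linear functional $m$ on the algebraic sum $\sum_t\hat V_t$ that agrees with expectation on the integrable elements. Set

$$V_t=\hat V_t\cap\ker m,\qquad V=\sum_tV_t.$$

Given a splitting $\mathcal A^1\otimes\mathcal A^2$, each $v\in V$ is uniquely a sum $P_1v+P_2v$ with $P_iv\in V\cap L^0(\mathcal A^i)$. Uniqueness holds because a variable measurable on both sides is constant. The $P_i$ are complementary linear projections and preserve each $V_t$.

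By (I3), $P_i$ agrees with conditional expectation on $V\cap L^2$. The $L^2$ closure of $V_t\cap L^2$ is therefore additive. By maximality, $V_t\cap L^2$ is closed.

Define $Q_1,Q_2$ in the same way, and write

$$P=P_1,\qquad Q=Q_1,\qquad C=PQ-QP.$$

Then

$$PC=C(1-P),\qquad QC=C(1-Q).\tag{4}$$

We show that the range of $C$ is Gaussian, that its closure complements the kernel of $C$, and that it is independent of the four intersections.

### 6.3 Step 1: the commutator has Gaussian range

Let $\varphi(v)=\mathbb Ee^{iv}$. On a finite-dimensional space $W\subseteq V$, the function $\psi=\log\varphi$ is locally defined and continuous wherever $\varphi\neq0$. We take its directional derivatives in the sense of distributions. They do not depend on the branch of the logarithm.

Suppose a constant-coefficient differential equation involves only directions in $W$ and holds on a larger finite-dimensional space. Then it also holds on $W$: test it against product functions whose transverse factor tends to a point mass, and use continuity of $\psi$. We may thus enlarge $W$ during a calculation to contain all the vectors involved.

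**Lemma 6.2.** For $u,v,w\in V$, wherever $\varphi\ne0$,

$$\partial_{Cu}\partial_v\psi=-\partial_u\partial_{Cv}\psi,\qquad \partial_{Cu}\partial_v\partial_w\psi=0.\tag{5}$$

The space $CV$ consists of centred, jointly Gaussian variables.

*Proof.* Independence gives $\varphi(z)=\varphi(P_1z)\varphi(P_2z)$ for all $z\in V$. For $a\in P_1V$ and $b\in P_2V$, it follows that

$$\varphi(z+a+b)\varphi(z)=\varphi(z+a)\varphi(z+b).$$

Thus $\partial_a\partial_b\psi=0$, and so

$$\partial_{Pu}\partial_v\psi=\partial_{Pu}\partial_{Pv}\psi=\partial_u\partial_{Pv}\psi.$$

The same rule holds for $Q$. Applying both rules gives the first identity in (5). With three directions, they give

$$\partial_{PQu}\partial_v\partial_w\psi=\partial_u\partial_{Pv}\partial_{Qw}\psi=\partial_{QPu}\partial_v\partial_w\psi,$$

which is the second.

Let $g\in CV$. On the largest interval around zero where it does not vanish, $\tau\mapsto\varphi(\tau g)$ is the exponential of a polynomial of degree at most two. Such a function cannot tend to zero at a finite endpoint, so the interval is $\mathbb R$. Hence $g$ is Gaussian, and it is centred because $m(g)=0$. Joint Gaussianity follows because $CV$ is a vector space. ∎

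Let $G_t$ and $G$ be the $L^2$ closures of $CV_t$ and $CV$. Then $G_t\subseteq V_t$. By (4), the conditional expectations $P_i,Q_j$ preserve these spaces, and $P_1+P_2=Q_1+Q_2=1$ on them. The commutator $C$ is bounded and skew-adjoint there.

### 6.4 Step 2: separating the Gaussian part

**Lemma 6.3.** For each $t$, we have $V_t=G_t+(V_t\cap\ker C)$. Moreover, $C$ is injective on $G$.

*Proof.* Fix $v\in V_t$. After rescaling $v$, we may assume that $\varphi$ does not vanish on the segment from $0$ to $v$. Take $g\in CV_t$, put $h=Cg$, and work in the span of $v,Cv,g,h$.

By (5), both $\partial_h\psi$ and $\partial_g\psi$ are affine on the component of $\{\varphi\ne0\}$ containing zero. The variables $g,h,Cv$ are centred and jointly Gaussian. Hence $\partial_h\psi(0)=0$, and throughout that component

$$\partial_h\partial_h\psi=-\|h\|_2^2,\qquad \partial_v\partial_h\psi=-\partial_{Cv}\partial_g\psi=\langle Cv,g\rangle.$$

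Integrating gives

$$\varphi(v+\tau h)=\varphi(v)\exp\Bigl(\tau\langle Cv,g\rangle-\tfrac12\tau^2\|h\|_2^2\Bigr).$$

As in Lemma 6.2, this holds for all real $\tau$, because the right side never vanishes. Since $|\varphi|\le1$, maximising over $\tau$ yields

$$\langle Cv,g\rangle^2\le2\log\frac1{|\varphi(v)|}\,\|Cg\|_2^2\qquad(g\in CV_t).$$

So $Cg\mapsto\langle Cv,g\rangle$ is a well-defined bounded functional on a subspace of $G_t$. By the Riesz theorem, there is $\gamma\in G_t$ with

$$\langle Cv,g\rangle=-\langle\gamma,Cg\rangle=\langle C\gamma,g\rangle\qquad(g\in CV_t).$$

Both $Cv$ and $C\gamma$ lie in $G_t$, so they are equal. Thus $v-\gamma\in\ker C$, which proves the first claim.

It follows that $CV_t=CG_t$, so $CG$ is dense in $G$. A skew-adjoint operator with dense range is injective. ∎

### 6.5 Step 3: independence

**Lemma 6.4.** The four subprocesses $\mathcal C^{ij}$ and the subprocess $\mathcal G$ are mutually independent.

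*Proof.* The commutator vanishes on $P_iG\cap Q_jG$, so this intersection is zero by Lemma 6.3. Von Neumann's alternating projection theorem gives $(P_iQ_j)^ng\to0$ for every $g\in G$.

The variables $e(g)=\exp(g-\|g\|_2^2/2)$ span a dense subspace of $L^2(\sigma(G))$. Conditioning on $\sigma(P_iG)$ sends $e(g)$ to $e(P_ig)$, and likewise for $Q_j$. Alternating the two conditional expectations therefore converges strongly to the unconditional expectation. Consequently,

$$\sigma(P_iG)\cap\sigma(Q_jG)\ \text{ is trivial}.\tag{6}$$

Let $f_{ij}$ be bounded functions of the whole path of $\mathcal C^{ij}$. We have

$$\sigma(G)=\sigma(P_1G)\vee\sigma(P_2G)=\sigma(Q_1G)\vee\sigma(Q_2G).$$

Applying (I1) to the first splitting and then to the second gives

$$\mathbb E\Bigl[\prod_{i,j}f_{ij}\Bigm|\mathcal G\Bigr]=\mathbb E[f_{11}f_{12}\mid\mathcal G]\,\mathbb E[f_{21}f_{22}\mid\mathcal G]=\prod_{i,j}\mathbb E[f_{ij}\mid\mathcal G].$$

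By (I1) again, $\mathbb E[f_{ij}\mid\mathcal G]$ is measurable with respect to both fields in (6). It therefore equals $\mathbb Ef_{ij}$, which proves independence. ∎

### 6.6 Proof of Theorem 6.1

If $r\in V_t\cap\ker C$, then $P_iQ_jr=Q_jP_ir$ is $\mathcal C^{ij}_t$-measurable, and $r$ is the sum of these four terms. By Lemma 6.3, every element of $V_t$ is measurable with respect to $\mathcal G_t\vee\bigvee_{i,j}\mathcal C^{ij}_t$. Since $V_t$ generates $\mathcal F_t$, Lemma 6.4 gives (2).

The right side of (3) is contained in $\mathcal A^i$, and the two right sides together generate $\mathcal F$. Equality follows from (I1). The argument for $\mathcal B^j$ is the same.

In the stationary setting, the spaces $\hat V_t$ and the projections, taken modulo constants, are compatible with the shift. The spaces $G_t$ are centred, so they are shifts of one another. All the factors constructed are therefore stationary. ∎

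## 7 Existence and Uniqueness of the Prime Factorisation

### 7.1 Statement

In a prime factorisation, call a term a *repeated Gaussian* if it is Gaussian and isomorphic to another term.

**Theorem 7.1 (Unique factorisation).** Suppose Assumption 1 holds.

**(a) Existence.** If the assumption is satisfied using only contexts that are of type (B) or have compact $T$, then $\mathcal F$ is a product of at most countably many primes.

For the remaining parts, let $\mathcal F=\bigotimes_i\mathcal S^i$ be any prime factorisation.

**(b) Recovery.** Every term that is not a repeated Gaussian occurs, as the same subprocess, in every prime factorisation of $\mathcal F$.

**(c) Exact criterion.** The prime factorisation is unique up to order if and only if it contains no repeated Gaussian. In that case the factors of $\mathcal F$ are exactly its subproducts.

**(d) Remaining ambiguity.** In any splitting of $\mathcal F$, every $\mathcal S^i$ lies wholly on one side, except for some repeated Gaussians. The product of these exceptions is divided by an orthogonal projection of its Gaussian coordinates.

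### 7.2 A preparatory lemma

Let $\pi_i$ be the projection of $V$ onto the $\mathcal S^i$-side of the splitting $\mathcal S^i\otimes\mathcal S^{-i}$. Then $\pi_k\pi_i=0$ for $k\ne i$. By (I2),

$$\pi_kv=0\ \text{ for every }k\quad\Longrightarrow\quad v=0.\tag{7}$$

**Lemma 7.2.** Let $\mathcal F=\mathcal B^1\otimes\mathcal B^2$, with projection $Q$ onto the first side.

1. If $\pi_iQ=Q\pi_i$, then $\mathcal S^i$ is a factor of $\mathcal B^1$ or of $\mathcal B^2$.
2. Otherwise, $\mathcal S^i$ is a repeated Gaussian, generated by the closed Gaussian spaces $H^i_t=\pi_iV_t$.

*Proof.* Apply Theorem 6.1 with $\mathcal A^1=\mathcal S^i$. In case 1 we have $G=0$. By (3) and primality, $\mathcal S^i$ equals $\mathcal C^{11}$ or $\mathcal C^{12}$, which are factors of $\mathcal B^1$ and $\mathcal B^2$ respectively.

In case 2 we have $G\ne0$. By (4), the injective map $C$ sends each of $\pi_iG$ and $(1-\pi_i)G$ into the other, so both are non-zero. Primality forces $\mathcal C^{11}$ and $\mathcal C^{12}$ to be trivial. Thus $\pi_i$ annihilates $V_t\cap\ker C$. By Lemma 6.3 and (3), $H^i_t=\pi_iG_t$ is a closed Gaussian space that generates $\mathcal S^i_t$.

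It remains to find an isomorphic term. Take a non-zero $h$ in some $H^i_t$. Then $(1-\pi_i)Qh=-Ch\ne0$. By (7), $\pi_kQh\ne0$ for some $k\ne i$. Since $\pi_kh=0$, the projection $\pi_k$ does not commute with $Q$ either. The preceding paragraph therefore applies to $\mathcal S^k$.

Let $H^i$ and $H^k$ be the closed spans of the $H^i_t$ and the $H^k_t$. The map

$$M=\pi_kQ:H^i\to H^k$$

is bounded and non-zero, with adjoint $\pi_iQ$. Both maps preserve the time index. The spectral projections of $M^*M$ therefore preserve every $H^i_t$, and in the stationary setting they commute with the shift.

Orthogonal Gaussian spaces are independent, so each of these projections defines a splitting of $\mathcal S^i$. By primality, $M^*M$ is scalar. The same holds for $MM^*$. A multiple of $M$ is thus an isometry that carries each $H^i_t$ onto $H^k_t$. Orthonormal bases of the $H^i_t$ and their images give generating processes with the same law. ∎

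### 7.3 Proof of Theorem 7.1

*Part (b).* Let $\bigotimes_j\mathcal Z^j$ be another prime factorisation, and suppose $\mathcal S^i$ is not a repeated Gaussian. By Lemma 7.2, for each $j$ it is a factor of $\mathcal Z^j$ or of $\mathcal Z^{-j}$. By (I2), it cannot lie in every $\mathcal Z^{-j}$. Hence it is a factor of some $\mathcal Z^j$, and primality gives $\mathcal S^i=\mathcal Z^j$.

*Part (d).* Given a splitting with projection $Q$, let $I_Q$ be the set of $i$ with $\pi_iQ\ne Q\pi_i$. Lemma 7.2 places every other term on one side. Let $H_t$ be the closed span of the $H^i_t$ with $i\in I_Q$.

For $h\in H^i_t$ with $i\in I_Q$, the orthogonal series $\sum_k\pi_kQh$ converges in the closed space $V_t\cap L^2$. By (7), its sum is $Qh$. For $k\notin I_Q$, we have $\pi_kQh=Q\pi_kh=0$. Hence $QH_t\subseteq H_t$.

By (I1), the first side is generated by the spaces $QH_t$ together with the terms outside $I_Q$ that it contains. The second side is described in the same way using $1-Q$.

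*Part (c).* If there is no repeated Gaussian, then (b) places every $\mathcal S^i$ in any other prime factorisation. A further term would be independent of $\mathcal F$, and hence trivial. Part (d) shows that all factors are subproducts.

Conversely, suppose two terms are generated by centred Gaussian processes $S,S'$ with the same law. Then $(S+S')/\sqrt2$ and $(S-S')/\sqrt2$ are independent copies of $S$, so they are prime. They generate the same product and give a different factorisation.

*Part (a).* Theorem 5.1 gives countably many finite-dimensional spaces $U_1,U_2,\dots$ with the following properties. After constants are adjusted, each lies in some $V_t$ and is preserved by every splitting projection. Those at time $t$ generate $\mathcal F_t$. In the stationary setting, list only the spaces at time zero, and include shifts whenever subprocesses are generated below.

Put $L_n=U_1+\dots+U_n$. By (7), a finite factorisation decomposes each $U_n$ and each $L_n$ into the direct sum of its intersections with the terms. Say that a term *meets* $L_n$ if its intersection is non-zero. At most $\dim L_n$ terms do so.

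Start with $\Phi_0=\{\mathcal F\}$. Among the finite factorisations obtained by factorising the terms of $\Phi_{n-1}$, choose $\Phi_n$ to maximise the number of terms that meet $L_n$. Call the non-zero intersections of $U_n$ with the terms of $\Phi_n$ *pieces*. By maximality, each piece stays inside one term of every later $\Phi_\ell$.

Declare two pieces equivalent if they share a term of $\Phi_\ell$ for all large $\ell$. Let $\mathcal S^c$ be the subprocess generated by the pieces in the class $c$. Any finite collection of pieces is separated exactly into its classes by some $\Phi_\ell$, so the $\mathcal S^c$ are independent. They also generate $\mathcal F$. Each $\mathcal S^c$ lies in one term of each $\Phi_n$. By (I1), each term of $\Phi_n$ is the product of the $\mathcal S^c$ that it contains.

Suppose $\mathcal S^c=\mathcal A\otimes\mathcal B$ with both sides non-trivial. A non-trivial factor of $\mathcal F$ meets some $L_n$, since otherwise its complement would generate $\mathcal F$. Choose $n$ so that both $\mathcal A$ and $\mathcal B$ meet $L_n$. Splitting $\mathcal A$ off from its term of $\Phi_n$ increases the number of terms that meet $L_n$. This contradicts maximality, so every $\mathcal S^c$ is prime. ∎

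## 8 Ergodicity Is Not Enough

Two elementary examples violate Assumption 1. Let $X_t$ be a pair of fair bits that is either redrawn independently at every time or never redrawn. In both cases, replacing one bit by the parity of the pair gives a second prime factorisation. In the first case the state predicts nothing. In the second, different times have common information.

One might expect these to be the only obstacles. The following example, based on the Kac–Bernstein sum-and-difference map on a group [6], shows that they are not.

**Proposition 8.1.** There is a stationary reversible Markov chain with these properties:

1. its state is determined by the conditional law of the next state;
2. no two distinct times have common information;
3. it has factorisations $\mathcal A\otimes\mathcal B=\mathcal A'\otimes\mathcal B'$ into non-Gaussian primes, with neither term on the left isomorphic to a term on the right.

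*Proof.* Let $\Sigma$ be the compact dual of the discrete group $\mathbb Z[1/2]$, with characters $\chi_q$. Define $\iota:\mathbb R\to\Sigma$ by $\chi_q(\iota(r))=e^{iqr}$. For $v>0$, let $Y^{(v)}$ be the stationary chain with Haar marginal and

$$Y_{t+1}=Y_t+\iota(\xi_t),\qquad \xi_t\sim N(0,v)\ \text{ i.i.d.}$$

At lag $n$, its operator satisfies $T\chi_q=e^{-nvq^2}\chi_q$.

Let $X=(A,B)$ consist of two independent copies of $Y^{(1)}$. At every lag its operator $T$ is injective and has the simple eigenvalue one. This proves (1) and (2).

Doubling is an automorphism of $\Sigma$, so $(a,b)\mapsto(a+b,a-b)$ is an automorphism of $\Sigma^2$. It preserves Haar measure, and the sum and difference of the Gaussian increments are independent. Thus $A+B$ and $A-B$ are independent copies of $Y^{(2)}$ that generate $X$. The chains $Y^{(1)}$ and $Y^{(2)}$ have different eigenvalues because $\sqrt2$ is irrational, so they are not isomorphic.

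We next show that $Y^{(v)}$ is prime. Its non-constant real eigenfunctions at lag one are the multiples of $\operatorname{Re}(z\chi_q)$ with $|z|=1$ and $q>0$. In a non-trivial splitting, the $L^2$ space of each side is $T$-invariant and therefore contains such an eigenfunction. Call the two frequencies $q$ and $r$.

Applying Chebyshev polynomials shows that the first side contains eigenfunctions of every frequency $nq$. Products across the two sides are again eigenfunctions. Hence $n^2q^2+r^2$ is a rational square for every $n$. Clearing denominators gives positive integers $a,b$ such that $n^2a^2+b^2$ is always a perfect square. For large $n$ it lies strictly between $(na)^2$ and $(na+1)^2$, a contradiction.

Finally, if $Y^{(v)}$ were Gaussian, $T$ would preserve the closed span of its centred Gaussian coordinates at time zero. That span would contain an eigenfunction. This is impossible, since all eigenfunctions are bounded. ∎

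## 9 Implications for Representation Learning

### 9.1 Discrete factors

**Corollary 9.1.** A countable-state process satisfying Assumption 1 has exactly one prime factorisation.

*Proof.* Joint laws on countable spaces have densities with respect to the product of their marginals. Also, $\rho<1$ excludes common information. Every admissible context is thus of type (B). A non-trivial Gaussian factor is impossible, so Theorem 7.1 applies. ∎

The stationary factors of a Markov chain are Markov, by (I1). For a finite chain, the corollary therefore says that there is one way to arrange the states as a product so that the transition matrix is a Kronecker product of indecomposable stochastic matrices. Only the order of the factors and the labels within each factor are free.

**Corollary 9.2 (Factorial hidden Markov models).** Consider stationary hidden Markov models whose hidden state consists of finitely many independent prime finite-state chains. Suppose each chain is irreducible and aperiodic with an invertible transition matrix, and the emission laws of the joint states are linearly independent. Within this class, the observed law determines the number of chains, their transition matrices and the emission law of every joint state, up to ordering the chains and relabelling each one.

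*Proof.* The number of joint states is the rank of the law of two consecutive observations. For a given number of states, a stationary model with positive stationary probabilities, an invertible transition matrix and linearly independent emissions is determined up to state labels by three consecutive observations [9]. The joint hidden chain is thus identified.

A large power of its transition matrix is positive and has distinct rows. Assumption 1 therefore holds, and Corollary 9.1 applies. ∎

A chain with a prime number of states is automatically prime. The result covers identically distributed binary chains, and it needs no additive form for the emissions.

### 9.2 Sources on intervals and spheres

Primality refers to all measurable splittings. It can nevertheless be checked by topology.

**Corollary 9.3.** Let $S^1,\dots,S^n$ be independent stationary processes. Suppose each has full support on a non-degenerate compact interval or on a sphere of positive dimension. Suppose also that the conditional law of $S^i_1$ given $S^i_0=x$ has a positive density $q^i_x$ with respect to the marginal law, and that $x\mapsto q^i_x$ is continuous and injective into $L^1$. Then, for every injective measurable $f$, the sources form the unique stationary prime factorisation of $f(S^1,\dots,S^n)$.

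*Proof.* The context $\{t+1\}$ verifies Assumption 1. It remains to show that each source $S$, with state space $M$, is prime and non-Gaussian. The law of the random density $q_{S_0}$ has support $\{q_x:x\in M\}$, which is homeomorphic to $M$.

Suppose $S$ splits as $(A,B)$. Then $q_{S_0}=q'_{A_0}\otimes q''_{B_0}$, with independent terms. The tensor product of probability densities is a homeomorphism onto a closed set, with inverse given by marginalisation. Hence $M\cong M'\times M''$, where $M'$ and $M''$ are the supports of the laws of the two terms.

One of $M',M''$ must be a point. Indeed, an interval has a cut point, whereas a product of two non-trivial connected spaces has none. In a non-trivial product decomposition of a sphere, each slice would be a retract that misses a point, and so would be contractible. The sphere would then be contractible. If, say, $M'$ is a point, then $S_0$ is a function of $B_0$, so $A$ is trivial.

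Now suppose $S$ is Gaussian. Since $S_0$ and $S_1$ are dependent, some Gaussian coordinate of $S_1$ has an unbounded conditional mean given $S_0$, with constant conditional variance. Its conditional laws are then not tight. But the compact family $\{q_x\}$ is uniformly integrable, which forces tightness. Theorem 7.1(c) completes the proof. ∎

### 9.3 Lossy encoders and nuisance noise

Observations may contain detail that is unrelated to every other time. Define the *predictive core* $\mathcal R(\mathcal F)$ by $\mathcal R_t=\bigvee_J\mathcal R_{t,J}$, where the join is over all contexts.

**Proposition 9.4.** Suppose every context is admissible. Then $\mathcal R$ satisfies Assumption 1. If $\mathcal R\subseteq\mathcal Z\subseteq\mathcal F$ and $\mathcal Z=\bigotimes_i\mathcal Z^i$, then

$$\mathcal R=\bigotimes_i\mathcal R(\mathcal Z^i).$$

*Proof.* By definition, $X_s$ is conditionally independent of the other observations given $\mathcal R_s$. For bounded $\mathcal F_s$-measurable $f_s$ and $t\notin J$, replacing one term at a time gives

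$$\mathbb E\Bigl[\prod_{s\in J}f_s\Bigm|\mathcal F_t\Bigr]=\mathbb E\Bigl[\prod_{s\in J}\mathbb E[f_s\mid\mathcal R_s]\Bigm|\mathcal F_t\Bigr].$$

Both sides are $\mathcal R_t$-measurable, so conditioning on $\mathcal Z_t$ gives the same variables. Hence $\mathcal R(\mathcal Z)=\mathcal R$, and in particular $\mathcal R(\mathcal R)=\mathcal R$.

Conditions (A) and (B) pass to functions of the variables, so $\mathcal R$ satisfies Assumption 1. Finally, (I1) shows that the core of a product is the product of the cores. ∎

Every context is admissible if the finite-dimensional laws have positive densities with respect to products of one-time reference measures. For every such process, Theorem 7.1 applies to the core with no further hypothesis. Any encoder that retains the core and has independent outputs groups its primes, up to the Gaussian ambiguity in Theorem 7.1(d).

## 10 Discussion

The proof explains why the nonlinear problem has the same Gaussian exception as the linear one. In the lift, every splitting is a linear projection. Two such projections can fail to commute only along directions in which the logarithm of the characteristic function is quadratic.

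The result has three limits. First, it concerns population laws and gives no sample complexity. The intersections in (1) are exact and would need regularisation in an estimator. Second, it makes no claim about information outside the predictive core, such as an independent random sign. Smoothness of the mixing can constrain that information, so the earlier smooth theorems are not all special cases of ours. Third, the components must be independent as whole processes, and interacting latent systems are not covered.

Two questions remain. One is a stability estimate under approximate independence. The other is to classify the exceptions for singular dynamics without a spectral gap, where Proposition 8.1 shows that non-Gaussian ones occur.

## 11 Conclusion

For processes with predictive states, nonlinear independent subspace analysis is identifiable exactly when no Gaussian prime is repeated. The statement needs no smoothness, no moments and no knowledge of the latent spaces. When the dependence is described by densities, the prime factorisation also exists, so no generative model has to be postulated for the theorem to apply.
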